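\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\def\ms{{\mathcal S}}
\def\e{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Equivalency of Weak and Strong Secrecy for Wireline Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Mojahedian, Gohari and Aref: with vanishing error probability, weak and strong secrecy give the same rate region in a wireline network. As in the original proof, nodes that hold the same message may share a key of vanishing rate. For linear codes no such key is needed, and a dimension count leads directly from weak secrecy to perfect secrecy, with zero error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A secure network code is judged by how often its sinks err and by how much an eavesdropper learns. The error probability may be required to vanish in the limit or to be zero. The leakage may be required to be a vanishing fraction of the message length (weak secrecy), to vanish without normalization (strong secrecy), or to be zero (perfect secrecy). It is natural to ask whether the stricter requirements cost any rate.

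Maurer and Wolf \cite{mawo00} showed that strong secrecy costs nothing in key agreement and on the wiretap channel. They repeat a weakly secure scheme, correct its errors, and apply an extractor. Jalali and Ho \cite{jaho12} extended this approach to networks in which each message has one source and no keys are shared in advance. Secure index coding was treated in \cite{index}. Mojahedian, Gohari and Aref \cite[Theorem 3]{MGA} proved the equivalency of weak and strong secrecy for wireline networks that may have cycles, shared keys, and messages held by several nodes. They also proved it within the class of linear codes, where they deduce perfect secrecy and zero error.

The proof in \cite{MGA} repeats the code and bins each message twice. One bin index becomes the new message, and the other is sent through the network to correct errors. The analysis needs the theorem on output statistics of random binning (with an exponential and a linear version), Slepian--Wolf error exponents, a channel simulation theorem to invert the binning, and a conversion from total variation distance to mutual information.

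\textbf{Our contribution:}
We prove the theorem of \cite{MGA} with none of these tools, and without extractors. For a linear code, we restrict each message to a subspace that the eavesdropper cannot see. There is no repetition and no random coding. For a general code, we repeat it and feed it codewords from one random codebook per message. A count of the words in a Hamming ball gives reliability, and Jensen's inequality bounds the leakage directly. Nothing extra is sent over any link. In the general case we use, as \cite{MGA} does, a key of vanishing rate among nodes that hold the same message (Remark~\ref{rmk:key}).

The individual techniques are known; what we contribute is the observation that they suffice for this theorem. The random codebook is that of Wyner's wiretap coding \cite{wyner75}, analyzed from the resolvability point of view \cite{hayashi06,blla,yaar10}. The Jensen step appears in Hou and Kramer \cite{hokr13} and, for two users, in Helal, Bloch and Nosratinia \cite{hbn18}. The use of $\ln(1+y)\le y^s/s$ follows Hayashi \cite{hayashi11}. Our zero-error argument condenses that of \cite[Theorem 2]{MGA}. Passing from small to zero leakage in linear schemes also arises in the work of Chan and Grant on network codes \cite{chgr12} and of Jafari and Khazaei on secret sharing \cite{jakh20}. No result of these papers is used in the proofs below.

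\textbf{Notation:} We write $[t]=\{1,\dots,t\}$, $M_\ms=(M_i:i\in\ms)$ and $\mathbf M=M_{[t]}$, and likewise for other tuples. Also $[a]_+=\max(a,0)$, $\log$ has base two, and $h$ is the binary entropy function. All alphabets are finite.

\section{Definitions}
\label{sec:definition}

We use the model of \cite{MGA}. A network is a finite directed graph, possibly with cycles, whose links $e$ are noiseless and have capacities $c_e$. Each of the messages $M_1,\dots,M_t$ is available at a set of nodes, called its \emph{holders}, and is demanded by a set of sinks. Each of the keys $\mathbf K=(K_1,\dots,K_\Delta)$ is shared by a set of nodes. The nodes also have private randomness $\mathbf W$, whose rate is not limited. All messages, keys and private random variables are independent and uniform.

In a code of blocklength $k$, a message with alphabet $\mathcal M_i$ has rate $\frac1k\log|\mathcal M_i|$, and key rates are defined in the same way. The \emph{load} of a link is the number of bits it carries, divided by $k$. The eavesdropper listens to a fixed set of links. Its observation $\mathbf C$ is a function of $(\mathbf M,\mathbf K,\mathbf W)$.

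\medskip
\underline{Linear network coding:}

A code is linear if the messages, keys and private random variables are vectors over a finite field $\mathbb F$ and the nodes apply linear maps. In this case there are matrices $A=[A_1,\dots,A_t]$, $B$ and $G$ with
\begin{equation}\label{eq:linear}
\mathbf C=A\mathbf M+B\mathbf K+G\mathbf W .
\end{equation}

\underline{Decoding conditions:}

The error probability $P_e$ is the probability that some sink decodes some demanded message incorrectly. A code has zero error if $P_e=0$.

\medskip
\underline{Secrecy conditions:}
\begin{itemize}
\item[--] Perfect secrecy: the law of $\mathbf C$ given $\mathbf M=\mathbf m$ is the same for all $\mathbf m$.
\item[--] $\epsilon$-strong secrecy: $I(\mathbf M;\mathbf C)\le\epsilon$. By Pinsker's inequality, this also controls the total variation distance between $p_{\mathbf{MC}}$ and $p_{\mathbf M}p_{\mathbf C}$.
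\item[--] $\epsilon$-weak secrecy: $I(\mathbf M;\mathbf C)\le\epsilon H(\mathbf M)$.
\end{itemize}

\begin{remark}[Keys of vanishing rate]\label{rmk:key}
For general codes, we allow the holders of a message to share an additional key whose rate tends to zero. This changes no limiting key rate. The same key, among the same nodes, is used in \cite[proof of Theorem 3, Step 2]{MGA}. It is a new resource only if a message has several holders and no key is known to all of them; otherwise it is private randomness, or a few more bits of an existing key. Our results for linear codes do not use it.
\end{remark}

\section{Main Results}
\label{sec:main_results}

\subsection{Result for linear codes}

\begin{theorem}[From weak secrecy to perfect secrecy and zero error for linear codes]
\label{thm:linear}
Consider a linear code over $\mathbb F$ with $P_e<1-1/|\mathbb F|$. There are subspaces $\mathcal V_i\subseteq\mathcal M_i$ with
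\[
\log|\mathcal V_i|\ge\log|\mathcal M_i|-I(\mathbf M;\mathbf C),\qquad i\in[t],
\]
such that the same encoders, with each message $M_i$ restricted to $\mathcal V_i$, give perfect secrecy and admit linear decoders with zero error.
\end{theorem}

\begin{proof}
Let $\mathcal N$ be the image of $[B,G]$ and let $\mathcal N'\supseteq\mathcal N$ be the image of $[A,B,G]$. By \eqref{eq:linear}, $\mathbf C$ is uniform on $\mathcal N'$, and given $\mathbf M=\mathbf m$ it is uniform on the coset $A\mathbf m+\mathcal N$. Hence
\[
I(\mathbf M;\mathbf C)=\log|\mathcal N'/\mathcal N| .
\]
Let $\mathcal V_i$ be the kernel of the linear map $m_i\mapsto A_im_i+\mathcal N$ from $\mathcal M_i$ to $\mathcal N'/\mathcal N$. Then $|\mathcal V_i|\ge|\mathcal M_i|/|\mathcal N'/\mathcal N|$, as claimed. If $m_i\in\mathcal V_i$ for all $i$, then $A\mathbf m+\mathcal N=\mathcal N$. This is perfect secrecy.

Next fix a sink of the original code, and put $\omega=(\mathbf M,\mathbf K,\mathbf W)$. The sink knows $L\omega$ and demands $D\omega$, for some linear maps $L$ and $D$. Suppose that $Lv=0$ and $Dv\ne0$ for some $v$. Along each line $\omega+\mathbb Fv$, what the sink knows is constant while its demand takes $|\mathbb F|$ distinct values. Since $\omega$ is uniform, the sink is then correct with probability at most $1/|\mathbb F|$, contrary to the hypothesis. So $\ker L\subseteq\ker D$, and $D=QL$ for a linear map $Q$. The decoder $Q$ is correct for every $\omega$, in particular for the restricted messages.
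\end{proof}

\subsection{Result for linear and non-linear codes}

Fix message rates $R_{M_1},\dots,R_{M_t}$ and key rates $R_{K_1},\dots,R_{K_\Delta}$. A sequence of codes $\mathscr C_j$ \emph{achieves} this tuple if its message and key rates converge to it, the load of each link $e$ is at most $c_e+o(1)$, and $P_e\to0$. The tuple is \emph{weakly} (respectively \emph{strongly}) \emph{securely achievable} if it is achieved by codes $\mathscr C_j$ with $\epsilon_j$-weak (respectively $\epsilon_j$-strong) secrecy, where $\epsilon_j\to0$.

\begin{theorem}[From weak secrecy to strong secrecy; Mojahedian, Gohari and Aref]
\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] With keys of vanishing rate allowed as in Remark~\ref{rmk:key}, every weakly securely achievable tuple is strongly securely achievable.
\item[(b)] Every tuple that is weakly securely achievable with linear codes is achieved by linear codes with perfect secrecy, zero error and no additional key. In particular, it is strongly securely achievable with linear codes.
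\end{itemize}
\end{theorem}

\begin{proof}
For (b), apply Theorem~\ref{thm:linear} to each code of the sequence with $P_e<1/2$, and write the new messages in bases of the $\mathcal V_i$. Keys and loads are unchanged, and each message rate drops by at most $\epsilon_jH(\mathbf M)/k\to0$.

For (a), let $0<\epsilon<1/2$ and take a code $\mathscr C$ of blocklength $k$ with
\begin{equation}\label{eq:hyp}
P_e\le\epsilon^2,\qquad I(\mathbf M;\mathbf C)\le\epsilon H(\mathbf M).
\end{equation}
We build a random code from $n$ runs of $\mathscr C$. We then bound its average error probability and leakage as $n\to\infty$, with $\mathscr C$ and $\epsilon$ fixed. Put
\[
b_i=\log|\mathcal M_i|,\qquad d=\epsilon H(\mathbf M)+2h(\epsilon),\qquad \ell=\lceil nd\rceil .
\]

\textbf{Step 1: Construction of the code.}
The new $i$-th message $U_i$ consists of $[\lfloor nb_i\rfloor-2\ell]_+$ uniform bits. Its holders share a key $T_i$ of $\ell$ uniform bits. For each $i$ and each value $(u,\tau)$ of $(U_i,T_i)$, draw a codeword $x_i(u,\tau)$ uniformly from $\mathcal M_i^n$, all independently. The codebook is public. The holders of $U_i$ select
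\[
X_i=x_i(U_i,T_i).
\]
The network then runs $\mathscr C$ $n$ times in succession, with fresh keys and private randomness each time, using the $r$-th symbol of $X_i$ as the $i$-th message of run $r$. Let $Z$ be the $n$ observations of the eavesdropper. Both bounds below rest on the following immediate property of the random codebook.
\begin{itemize}
\item[$(*)$] Given $(\mathbf U,\mathbf T)$, the $n$ runs are independent executions of $\mathscr C$ on independent uniform messages. The unselected codewords are uniform, and independent of these runs and of one another.
\end{itemize}

\textbf{Step 2: Reliability.}
A message of zero bits needs no decoding. For any other $U_i$, there are at most $2^{n(b_i-d)}$ codewords. A sink that demands $U_i$ obtains an estimate of $X_i$ from the $n$ runs. It outputs $u$ if $(u,\tau)$ is the only pair whose codeword differs from this estimate in at most $\epsilon n$ symbols.

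By $(*)$, \eqref{eq:hyp} and Markov's inequality, the probability that more than $\epsilon n$ runs contain an error is at most $\epsilon$. Outside this event, the sink can fail only if an unselected codeword lies in the Hamming ball of radius $\epsilon n$ around its estimate. This ball has at most
\[
2^{\epsilon nb_i}\sum_{r\le\epsilon n}\binom nr\le 2^{n(\epsilon b_i+h(\epsilon))}
\]
elements. By $(*)$, it contains an unselected codeword with probability at most
\[
2^{n(b_i-d)}\cdot2^{n(\epsilon b_i+h(\epsilon))}\cdot2^{-nb_i}\le2^{-nh(\epsilon)} .
\]
Summing the last bound over messages and sinks, the average error probability is at most $\epsilon+o(1)$.

\textbf{Step 3: Secrecy.}
Let $p(\mathbf x,z)$ be the law of $n$ independent copies of $(\mathbf M,\mathbf C)$; we also write $p$ for its marginals and conditionals. By $(*)$, this is the law of $(\mathbf X,Z)$ averaged over codebooks. For a fixed codebook, the law of $Z$ given $\mathbf U=\mathbf u$ is
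\[
P(z|\mathbf u)=2^{-t\ell}\sum_{\tau_1,\dots,\tau_t}p\big(z\,\big|\,x_1(u_1,\tau_1),\dots,x_t(u_t,\tau_t)\big),
\]
and $I(\mathbf U;Z)$ is the mean of $\log\frac{P(Z|\mathbf U)}{p(Z)}$ minus the non-negative divergence $D(P_Z\|p_Z)$. So the average $\bar I$ of the leakage over codebooks satisfies
\begin{equation}\label{eq:leak}
\bar I\le\e\log\frac{P(Z|\mathbf U)}{p(Z)} .
\end{equation}

Condition on $(\mathbf U,\mathbf T,\mathbf X,Z)$, and sort the terms of the sum defining $P(Z|\mathbf U)$ by the set $\ms=\{i:\tau_i=T_i\}$. At most $2^{(t-|\ms|)\ell}$ terms belong to $\ms$. In each of them, the codewords with $i\in\ms$ are $X_\ms$ and the others are independent and uniform, by $(*)$. Each such term therefore has conditional mean $p(Z|X_\ms)$, which is $p(Z)$ when $\ms=\emptyset$. Since $2^{-|\ms|\ell}\le2^{-nd}$ for $\ms\ne\emptyset$, Jensen's inequality applied to \eqref{eq:leak} gives
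\begin{equation}\label{eq:jensen}
\bar I\le\e\log\Big(1+\sum_{\emptyset\ne\ms\subseteq[t]}2^{-nd}\,\frac{p(Z|X_\ms)}{p(Z)}\Big).
\end{equation}

For $0<s\le1$ and $y_\ms\ge0$ we have $s\ln(1+\sum y_\ms)\le\ln(1+\sum y_\ms^s)\le\sum y_\ms^s$. Each summand in \eqref{eq:jensen} is a product of $n$ i.i.d.\ factors, so
\[
\bar I\le\frac1{s\ln2}\sum_{\emptyset\ne\ms\subseteq[t]}\phi_\ms(s)^n,
\qquad
\phi_\ms(s)=\e\bigg[\Big(2^{-d}\,\frac{p_{\mathbf C|M_\ms}(\mathbf C|M_\ms)}{p_{\mathbf C}(\mathbf C)}\Big)^{s}\bigg].
\]
The last expectation is a finite sum that does not depend on $n$. We have $\phi_\ms(0)=1$ and
\[
\phi_\ms'(0)=\big(I(M_\ms;\mathbf C)-d\big)\ln2<0,
\]
because $I(M_\ms;\mathbf C)\le I(\mathbf M;\mathbf C)<d$. Hence one small $s>0$ makes $\phi_\ms(s)<1$ for all $\ms$, and $\bar I\to0$ as $n\to\infty$.

\textbf{Step 4: Completing the proof.}
By Steps 2 and 3, for every large $n$ there is a codebook for which the sum of the error probability and $I(\mathbf U;Z)$ is at most $2\epsilon$. The resulting code has blocklength $nk$. Its loads and the rates of its original keys are exactly those of $\mathscr C$. The loss in each message rate, and the rate of each $T_i$, are at most
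\begin{equation}\label{eq:loss}
\frac{2\ell+1}{nk}\le2\epsilon\,\frac{H(\mathbf M)}k+4h(\epsilon)+\frac3n .
\end{equation}
Now let $\mathscr C_j$ be a weakly secure sequence achieving the given tuple. For large $j$, it satisfies \eqref{eq:hyp} with some positive $\epsilon=\epsilon_j\to0$. Apply the construction to $\mathscr C_j$ with a sufficiently large $n\ge j$. The total message rate $H(\mathbf M)/k$ is bounded along the sequence, so \eqref{eq:loss} tends to zero. The new codes thus achieve the same tuple with $2\epsilon_j$-strong secrecy.
\end{proof}

\begin{remark}[Why the general construction is randomized]
A deterministic encoding of the messages, as in Theorem~\ref{thm:linear}, cannot repair every non-linear code. Suppose that an independent coin makes $\mathscr C$ reveal $\mathbf M$ with probability $\epsilon$, and only an erasure symbol otherwise. This code has $\epsilon$-weak secrecy. Let the inputs $\mathbf X(1),\dots,\mathbf X(n)$ of the runs be functions of $\mathbf U$, and let $E$ be the set of revealed runs. The chain rule gives
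\[
I(\mathbf U;Z)=H(\mathbf X(E)|E)\ge\epsilon\sum_{r=1}^nH\big(\mathbf X(r)\,|\,\mathbf X([r-1])\big)=\epsilon H(\mathbf X).
\]
\end{remark}

\section{Conclusion}

We proved the equivalency theorem of \cite{MGA} by changing only how messages enter a given code and how they are read out. For linear codes, Theorem~\ref{thm:linear} gives perfect secrecy and zero error at the original blocklength, and each message loses at most as many bits as were leaked. For general codes, Theorem~\ref{thm:main} gives strong secrecy with vanishing error from one random codebook per message, using the same key of vanishing rate as \cite{MGA}. We have not determined whether another method can avoid this key when a message has several holders with no key in common. Nor do we address the conjecture of \cite{MGA} that perfect secrecy and zero error cost no rate for general codes.

\end{document}
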